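# Blurring Mean-Shift Terminates in $O(N^{7/2})$ Iterations in Any Dimension, and in $\Theta(N^2)$ on Data of Bounded Diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the worst-case number of iterations of the Blurring Mean-Shift clustering algorithm with the flat kernel, also known as the Hegselmann–Krause dynamics. For $N$ data in dimension at least two, the best known upper bound has been $O(N^4)$ since 2016. We show that this order is not optimal by proving the bound $O(N^{7/2})$, with a constant independent of the dimension, the data and the bandwidth. The proof turns the usual cost function into a measure and controls the interaction of this measure with itself. As a second contribution, we determine the exact worst-case order, in unrestricted dimension, when the ratio of the data diameter to the bandwidth is bounded. This order is $N^2$, and it is attained by data whose diameter is less than twice the bandwidth. Finally, we prove that $O(N^3)$ iterations suffice unless the neighborhood graph repeatedly disconnects and reconnects the same data. The exact exponent for unrestricted diameter remains open.

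## 1. Introduction

Many clustering algorithms require the number of clusters as an input. The Mean-Shift family (Fukunaga and Hostetler, 1975; Cheng, 1995) requires a bandwidth instead. In its blurring version, every data point is replaced by a local average of the current data, and the operation is repeated on the modified data set. Data that reach the same position form a cluster. Carreira-Perpiñán (2006), Chen (2015), and Yamasaki and Tanaka (2024) analyze the convergence of this procedure for various kernels.

With the flat kernel, the local average is the mean of the data lying within one bandwidth. The algorithm then coincides with the opinion dynamics of Hegselmann and Krause (2002), and it reaches an exact fixed point after finitely many iterations. How many iterations may be needed is a long-standing question. The available answers have three limitations.

1. **The upper bound is quartic outside dimension one.** On the line, $O(N^3)$ iterations suffice (Bhattacharyya et al., 2013; Mohajer and Touri, 2013), by arguments that rely on the order of the data. In dimension $d\ge2$, the bound $N^{O(N)}$ of Chazelle (2011) was reduced to $O(N^{10}d^2)$ by Bhattacharyya et al. (2013), to $O(N^8)$ by Etesami and Başar (2015), and to $O(N^4)$ by Martinsson (2016). We know of no later improvement.

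2. **The usual method cannot go further.** The quartic bound uses the monotone cost function of Roozbehani et al. (2008). This function has a range of order $N^2$ and, apart from fewer than $N$ iterations, changes by $\Omega(N^{-2})$ at each iteration. Both orders are attained. Any improvement must therefore show that the slowest iterations cannot be too numerous.

3. **The known quadratic examples have a very large diameter.** The lower bounds $\Omega(N^2)$ of Bhattacharyya et al. (2013) in the plane and of Wedin and Hegarty (2015) on the line use data spread over $\Theta(N)$ bandwidths. In clustering, the data are often normalized and the bandwidth is a fixed fraction of their diameter. These examples say nothing about that case.

## 2. Contributions and paper outline

We make no assumption on the data or on their dimension. Let $\Lambda$ be one plus the ratio of the diameter to the bandwidth, truncated at $N$. Our contributions are the following.

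1. We prove in Theorem 1 that the algorithm terminates after $O(\Lambda^{1/2}N^3)$ iterations, hence after $O(N^{7/2})$ iterations. The new ingredient is a bound on the number of edges in the unfinished components of the neighborhood graph, summed over the whole trajectory.

2. Theorem 1 also gives the bound $O(\Lambda^2N^2)$. In Theorem 2, we construct data with $\Lambda<3$ that require $\Omega(N^2)$ iterations. This settles the worst-case order for bounded $\Lambda$.

3. We prove in Proposition 2 that the algorithm terminates after $O(N^3)$ iterations if each pair of data becomes connected a bounded number of times on average. The cubic bound on the line is a special case.

Our lower bound on the progress per iteration, Lemma 2, is a form of Martinsson's argument that keeps track of the number of edges. The use of a convex function of the distance, integrated against two copies of a measure, is borrowed from the interaction Morawetz estimates of Colliander et al. (2004). The main difficulty is that the averaging weights are not symmetric, so that even the mean of the data is not conserved. Jabin and Motsch (2014) address this difficulty in their study of the convergence to clusters. All the results used below are proved in the paper.

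Section 3 describes the algorithm and Section 4 its cost function. Section 5 presents the upper bounds and Section 6 the lower bound. The longer proofs are in the appendices.

## 3. Notation and algorithm

**Sets and vectors.** We write $\llbracket1,N\rrbracket=\{1,\dots,N\}$. Unless otherwise stated, sums over $i,j$ run over all ordered pairs of elements of $\llbracket1,N\rrbracket$, including those with $i=j$. The Euclidean norm is $\|\cdot\|$ and the cardinality of a set $B$ is $|B|$. All constants hidden by $O$, $\Omega$ and $\Theta$ are absolute, except that statements for bounded $\Lambda$ may depend on the bound.

**Measures.** The unit mass at $q$ is $\delta_q$. For a finitely supported measure $\pi$, we set $(\psi*\pi)(p)=\int\psi(p-q)\,d\pi(q)$.

**Blurring Mean-Shift.** Let $h>0$ be the bandwidth and let $x=(x_1,\dots,x_N)\in(\mathbb R^d)^N$ be a configuration. We say that $i$ and $j$ are *adjacent*, and set $a_{ij}=1$, if $\|x_i-x_j\|\le h$. Otherwise $a_{ij}=0$. Each index is adjacent to itself. One iteration maps $x$ to the configuration $y$ given by

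$$
y_i=\frac1{n_i}\sum_j a_{ij}x_j,\qquad n_i=\sum_j a_{ij}.
\tag{1}
$$

Starting from the data $x(0)$, we obtain a sequence $(x(t))_{t\ge0}$. We set

$$
T=\min\{t\ge0:x(t+1)=x(t)\},\qquad
\Lambda=\min\Big\{N,\ 1+\max_{i,j}\frac{\|x_i(0)-x_j(0)\|}{h}\Big\}.
$$

Outside the statements of the theorems, we rescale the data so that $h=1$.

**Neighborhood graph.** A connected component of the adjacency graph is *unfinished* if it contains two non-adjacent indices. The *unfinished volume* is

$$
V=\sum_{i\text{ in an unfinished component}}n_i .
$$

An index is a *fork* if two of its neighbors are not adjacent to each other. A subscript $t$, as in $V_t$, indicates a quantity calculated for the configuration $x(t)$.

## 4. Cost function

### 4.1 Definition and one-step identities

Set $K(p)=\max\{0,1-\|p\|^2\}$. Up to a sign and an additive constant, the cost function of Roozbehani et al. (2008) is

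$$
S(x)=\sum_{i,j}K(x_i-x_j)\in[N,N^2].
$$

Consider one iteration $x\mapsto y$ and its *gain* $\Delta=S(y)-S(x)$. We introduce

$$
v_i=y_i-x_i,\qquad z_i=\frac{x_i+y_i}2,\qquad u_{ij}=v_i+v_j,
$$

and write $x_{ij}=x_i-x_j$, $y_{ij}=y_i-y_j$, $z_{ij}=z_i-z_j$. Note that $\|v_i\|\le1$, that $u_{ij}$ is symmetric in $(i,j)$, and that the three differences are antisymmetric. We also set

$$
b_{ij}=\|x_{ij}\|^2-\|y_{ij}\|^2,\qquad
r_{ij}=K(y_{ij})-a_{ij}\big(1-\|y_{ij}\|^2\big)\ge0 .
$$

Since $K(x_{ij})=a_{ij}(1-\|x_{ij}\|^2)$, we have

$$
K(y_{ij})-K(x_{ij})=r_{ij}+a_{ij}b_{ij}.
\tag{2}
$$

Finally, we define

$$
E=\sum_{i,j}a_{ij}\|x_{ij}\|^2,\qquad
Z=\sum_{i,j}a_{ij}\|z_{ij}\|^2,\qquad
U=\sum_{i,j}a_{ij}\|u_{ij}\|^2,\qquad
R=\sum_{i,j}r_{ij},
$$

$$
F_i=\sum_j a_{ij}\|x_j-y_i\|^2,\qquad F=\sum_iF_i .
$$

**Lemma 1.** *For every $i$,*

$$
\sum_j a_{ij}\big(z_{ij}+\tfrac12u_{ij}\big)=0,
\tag{3}
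$$

$$
\sum_j a_{ij}b_{ij}=\sum_j a_{ij}\big(\|u_{ij}\|^2+2\langle u_{ij},y_{ij}\rangle\big).
\tag{4}
$$

*In addition,*

$$
\Delta=R+U,\qquad \sum_{i,j}a_{ij}\|y_{ij}\|^2=E-U,\qquad F=Z+\tfrac14U .
\tag{5}
$$

**Proof.** By (1), $\sum_ja_{ij}(x_j-y_i)=0$. Equations (3) and (4) therefore follow from the identities

$$
x_j-y_i=-z_{ij}-\tfrac12u_{ij},\qquad
b_{ij}=\|u_{ij}\|^2+2\langle u_{ij},y_{ij}\rangle+4\langle v_i,x_j-y_i\rangle,
\tag{6}
$$

which are checked by expansion. By antisymmetry, the sums of $a_{ij}\langle u_{ij},y_{ij}\rangle$ and of $a_{ij}\langle u_{ij},z_{ij}\rangle$ over $i,j$ vanish. Summing (4) over $i$ thus gives $\sum_{i,j}a_{ij}b_{ij}=U$. With (2), this yields the first two equalities in (5). The third follows from the first identity in (6). ∎

In particular, the gains are non-negative and

$$
\sum_{t\ge0}\Delta_t\le N^2 .
\tag{7}
$$

### 4.2 Gain of an iteration

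If $j$ and $l$ are non-adjacent neighbors of $i$, then $\|x_j-y_i\|^2+\|x_l-y_i\|^2\ge\|x_{jl}\|^2/2$. Hence,

$$
F_i\ge\tfrac12\quad\text{for every fork }i.
\tag{8}
$$

**Lemma 2.** *If $V>0$, then $\Delta\ge1/(64V)$.*

**Proof.** Since $\Delta\ge U$, we may assume that $U\le1$. Let $B$ be an unfinished component and let $\ell\ge2$ be its graph diameter. The $\ell-1$ interior vertices of a shortest path of length $\ell$ are forks. By (8), and by (5) applied to $B$ alone,

$$
\sum_{i,j\in B}a_{ij}\|z_{ij}\|^2\ \ge\ \frac{\ell-1}2-\frac U4\ \ge\ \frac\ell8 .
$$

Let $o$ be one of the points $(x_j)_{j\in B}$. For $i\in B$, the point $z_i$ lies in their convex hull, so that $\|z_i-o\|\le\ell$. Antisymmetry, (3) and the Cauchy–Schwarz inequality give

$$
\sum_{i,j\in B}a_{ij}\|z_{ij}\|^2
=2\sum_{i,j\in B}a_{ij}\langle z_{ij},z_i-o\rangle
=-\sum_{i,j\in B}a_{ij}\langle u_{ij},z_i-o\rangle
\le\ell\sqrt{UV}.
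$$

Therefore, $UV\ge1/64$. ∎

**Remark 1.** Inserting $V\le N^2$ into Lemma 2 leads to Martinsson's quartic bound. We will show that $V_t$ can be of order $N^2$ for only $O(N^3)$ iterations.

## 5. Termination analysis

### 5.1 Preliminary material

While the graph is fixed, the degree-weighted sum $\sum_in_i\varphi(x_i)$ does not increase for any convex $\varphi$. However, this sum jumps when edges appear or disappear. We replace it by a quantity that depends continuously on the configuration.

**Definition 1.** The *cost measure* of a configuration $x$ is

$$
\mu_x=\sum_{i,j}K(x_{ij})\,\delta_{(x_i+x_j)/2}.
$$

Its total mass is $S(x)$. We denote by $\mathcal A$ the set of midpoints $(x_i+x_j)/2$ of adjacent pairs lying in unfinished components.

The test functions are built from the even convex function

$$
\psi(p)=\sqrt{1+\|p\|^2}+\frac{\|p\|^2}{2\Lambda}.
\tag{9}
$$

The first term has curvature of order one near the origin, which detects a nearby fork. The second has small curvature everywhere, which absorbs error terms.

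**Proposition 1.** *Let $\Lambda\ge1$, and let $H$ be a convex set of diameter at most $\Lambda$ containing $x_1,\dots,x_N$. For every finitely supported probability measure $\pi$ on $H$,*

$$
\int(\psi*\pi)\,d(\mu_y-\mu_x)\ \le\ 350\,\Lambda\Delta-\frac Z{8\Lambda}-\frac{\pi(\mathcal A)}{512}.
\tag{10}
$$

**Proof.** See Appendix A.1. ∎

**Comment.** The only positive term in (10) is proportional to the gain, whose sum is bounded by (7). We therefore do not have to count the changes of the graph. The measure $\pi$ may depend on both $x$ and $y$, and our main choice is the normalized sum of their cost measures.

### 5.2 Main result

**Theorem 1.** *There is an absolute constant $C$ such that, for every dimension, every bandwidth and every set of $N$ data,*

$$
\sum_{t\ge0}V_t\le C\Lambda N^4
\tag{11}
$$

*and*

$$
T\le C\min\big\{\Lambda^{1/2}N^3,\ \Lambda^2N^2\big\}.
\tag{12}
$$

*In particular, $T\le CN^{7/2}$.*

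**Proof.** See Appendix A. ∎

**Remark 2.** By (11), for every $\varepsilon>0$, at most $CN^3/\varepsilon$ iterations satisfy $V_t\ge\varepsilon N^2$. In particular, a group of at least $\varepsilon N$ coincident data belongs to an unfinished component during at most $CN^3/\varepsilon^2$ iterations.

### 5.3 Trajectories with few reconnections

Let $J$ be the number of triples $(i,j,t)$ such that $i$ and $j$ lie in different components at time $t$ and in the same component at time $t+1$.

**Proposition 2.** *There is an absolute constant $C$ such that $T\le C\Lambda(N^2+J)$.*

**Proof.** See Appendix C. ∎

On the line, the convex hulls of distinct components are intervals at distance greater than one, and they can only shrink. Thus $J=0$, and we recover the known cubic bound. In any dimension, a family of trajectories with $T/N^3\to\infty$ must satisfy $J/N^2\to\infty$.

## 6. Slow data sets of bounded diameter

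If the diameter of the data is at most $h$, then $T\le1$. Doubling the diameter is enough to reach the quadratic bound of Theorem 1.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for every sufficiently large $N$ and every $h>0$, some set of $N$ data in $\mathbb R^N$ with diameter less than $2h$ satisfies*

$$
T\ge c_0N^2\qquad\text{and}\qquad\sum_{t\ge0}V_t\ge c_0N^4 .
$$

**Proof.** See Appendix D. ∎

The construction consists of two large groups joined by a single edge. They approach each other at a speed of order $N^{-2}$, and this regime would end after $O(N)$ iterations. We surround the groups with isolated points. Before the regime ends, each group absorbs two of these points, which pull it back. This cycle is repeated $\Omega(N)$ times.

Theorems 1 and 2 together give the following result.

**Corollary 1.** *Fix $\rho\ge2$. Over all dimensions and all sets of $N$ data with diameter at most $\rho h$, the maximum of $T$ is $\Theta(N^2)$ and the maximum of $\sum_tV_t$ is $\Theta(N^4)$.*

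## 7. Conclusion and perspectives

We have reduced the general bound on the number of iterations of flat-kernel Blurring Mean-Shift from $O(N^4)$ to $O(N^{7/2})$. We have also shown that the worst-case order is exactly $N^2$ for data whose diameter is a bounded multiple of the bandwidth.

We have not determined the exponent for unrestricted diameter, and we do not claim that $7/2$ is optimal. By Remark 2 and Proposition 2, a supercubic example would need many reconnections, and its unfinished volume would be $o(N^2)$ during most iterations. The worst case for bounded diameter in a fixed dimension is also left open, since the dimension in Theorem 2 grows with $N$. The assumption of a common bandwidth cannot be dropped, because the dynamics with point-dependent bandwidths may be periodic (Etesami and Touri, 2026).

## Appendix A. Proof of Theorem 1

We first prove Proposition 1. We then reduce the theorem to data of diameter at most $\Lambda$, and finally sum (10) over time for two choices of $\pi$.

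### A.1 Proof of Proposition 1

Set $\varphi=\psi*\pi$. This function is convex and, by (9), satisfies on $H$

$$
0\le\varphi\le2\Lambda,\qquad\|\nabla\varphi\|\le2,\qquad0\preceq\nabla^2\varphi\preceq2I.
\tag{13}
$$

All the points at which $\varphi$ is evaluated below belong to $H$. Define

$$
M_{ij}=\langle\nabla\varphi(z_i)-\nabla\varphi(z_j),z_{ij}\rangle\ge0,\qquad M=\sum_{i,j}a_{ij}M_{ij}.
$$

Set $c_{ij}=(z_i+z_j)/2$. The midpoints of the pair $(i,j)$ before and after the iteration are $c_{ij}-u_{ij}/4$ and $c_{ij}+u_{ij}/4$. With

$$
\alpha_{ij}=\varphi\big(c_{ij}+\tfrac14u_{ij}\big)-\varphi(c_{ij}),\qquad
\beta_{ij}=\varphi(c_{ij})-\varphi\big(c_{ij}-\tfrac14u_{ij}\big),
$$

equation (2) shows that the left-hand side of (10) equals $I_1+I_2$, where

$$
I_1=\sum_{i,j}(r_{ij}+a_{ij}b_{ij})\,\varphi(c_{ij}),\qquad
I_2=\sum_{i,j}\big(K(y_{ij})\alpha_{ij}+K(x_{ij})\beta_{ij}\big).
$$

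**Step 1: variation of the masses.** Let $\gamma_{ij}=\frac12\big(\varphi(z_i)+\varphi(z_j)\big)-\varphi(c_{ij})$. Convexity gives $\gamma_{ij}\ge0$, together with

$$
\varphi(z_i)-\varphi(c_{ij})\le\tfrac12\langle\nabla\varphi(z_i),z_{ij}\rangle,\qquad
\varphi(z_j)-\varphi(c_{ij})\le-\tfrac12\langle\nabla\varphi(z_j),z_{ij}\rangle .
$$

Thus $\gamma_{ij}\le M_{ij}/4$. We also have $\gamma_{ij}\le2\Lambda$ by (13). For adjacent $i,j$, we have $-b_{ij}\le\|y_{ij}\|^2\le1+r_{ij}$. Therefore,

$$
-\sum_{i,j}a_{ij}b_{ij}\gamma_{ij}\le\tfrac14M+2\Lambda R .
$$

Next, (4) and antisymmetry give

$$
\sum_{i,j}a_{ij}b_{ij}\varphi(z_i)
=\sum_{i,j}a_{ij}\varphi(z_i)\|u_{ij}\|^2
+\sum_{i,j}a_{ij}\big(\varphi(z_i)-\varphi(z_j)\big)\langle u_{ij},y_{ij}\rangle .
$$

Since $\|y_{ij}\|\le3$ for adjacent pairs, this is at most $2\Lambda U+6\sqrt{UZ}$. By symmetry of $b_{ij}$,

$$
\sum_{i,j}a_{ij}b_{ij}\varphi(c_{ij})=\sum_{i,j}a_{ij}b_{ij}\big(\varphi(z_i)-\gamma_{ij}\big).
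$$

Adding $\sum_{i,j}r_{ij}\varphi(c_{ij})\le2\Lambda R$, we obtain

$$
I_1\le\tfrac14M+4\Lambda R+2\Lambda U+6\sqrt{UZ}.
\tag{14}
$$

**Step 2: motion of the midpoints.** By (13), $|\alpha_{ij}|$ and $|\beta_{ij}|$ are at most $\|u_{ij}\|/2\le1$. For non-adjacent pairs, $K(x_{ij})=0$ and $K(y_{ij})=r_{ij}$. These pairs contribute at most $R$ to $I_2$.

For adjacent pairs, we use $0\le1-K(p)\le\|p\|$. Replacing both kernel values by one causes a total error of at most

$$
\tfrac12\sum_{i,j}a_{ij}\|u_{ij}\|\big(\|x_{ij}\|+\|y_{ij}\|\big)\le\sqrt{UE},
$$

where we used the second equality in (5). Convexity and (13) then give

$$
\alpha_{ij}+\beta_{ij}
\le\tfrac12\big\langle\nabla\varphi\big(c_{ij}+\tfrac14u_{ij}\big),u_{ij}\big\rangle
\le\tfrac12\langle\nabla\varphi(z_i),u_{ij}\rangle+\tfrac12\|z_{ij}\|\|u_{ij}\|+\tfrac14\|u_{ij}\|^2 .
$$

By (3) and antisymmetry,

$$
\tfrac12\sum_{i,j}a_{ij}\langle\nabla\varphi(z_i),u_{ij}\rangle
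=-\sum_{i,j}a_{ij}\langle\nabla\varphi(z_i),z_{ij}\rangle=-\tfrac12M .
$$

Hence,

$$
I_2\le-\tfrac12M+R+\tfrac14U+\tfrac12\sqrt{UZ}+\sqrt{UE}.
\tag{15}
$$

**Step 3: the error terms.** Lemma 3 of Appendix B and (5) give $E\le40Z+10U$. Thus $\sqrt{UE}\le\frac{13}2\sqrt{UZ}+4U$. Adding (14) and (15), and using $\Delta=R+U$, we find

$$
I_1+I_2\le-\tfrac14M+9\Lambda\Delta+13\sqrt{UZ}
\le-\tfrac14M+347\Lambda\Delta+\frac Z{8\Lambda}.
\tag{16}
$$

The last inequality follows from $13\sqrt{UZ}\le Z/(8\Lambda)+338\Lambda U$.

**Step 4: lower bound on $M$.** Let $\psi_0(p)=\sqrt{1+\|p\|^2}$. By (9),

$$
M=\frac Z\Lambda+\int M^0(q)\,d\pi(q),\qquad
M^0(q)=\sum_{i,j}a_{ij}\big\langle\nabla\psi_0(z_i-q)-\nabla\psi_0(z_j-q),z_{ij}\big\rangle .
$$

Every term of $M^0(q)$ is non-negative.

Fix $q\in\mathcal A$. There is an index $l$ in an unfinished component with $\|x_l-q\|\le1/2$. Some fork $i$ is adjacent to $l$. Indeed, if $l$ is adjacent to its whole component, then $l$ is itself a fork. Otherwise, some index is at graph distance two from $l$, and an intermediate vertex is a fork.

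For every $j$ adjacent to this fork $i$, including $j=i$,

$$
\|z_j-q\|\le\|z_j-x_j\|+\|x_j-x_i\|+\|x_i-x_l\|+\|x_l-q\|\le3 .
$$

On the ball of radius three, $\nabla^2\psi_0\succeq10^{-3/2}I\succeq I/32$. By (6) and (8),

$$
\tfrac12\le F_i\le2\sum_ja_{ij}\|z_{ij}\|^2+\tfrac12U .
$$

Consequently, $M^0(q)\ge(1-U)/128$, and

$$
M\ge\frac Z\Lambda+\frac{\pi(\mathcal A)}{128}-\frac U{128}.
$$

Substituting this inequality into (16) proves (10). ∎

### A.2 Reduction of the diameter

Start from the partition of the data into singletons. Repeatedly unite two groups whose convex hulls are at distance at most one. The diameter of such a union is at most one plus the sum of the two diameters. Each final group of size $N'$ therefore has diameter at most $N'-1$.

The final convex hulls are at mutual distances greater than one. By induction on $t$, each group remains in its own hull and evolves independently of the others. The termination time is the maximum of the termination times of the groups, while $V_t$ and $J$ are sums over the groups.

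It thus suffices to prove Theorem 1 and Proposition 2 for a single group. From now on, the whole trajectory lies in a convex set $H$ of diameter at most $\Lambda$, with $1\le\Lambda\le N$.

Let $\mathcal T=\{t:V_t>0\}$. At a time $t\notin\mathcal T$, every component collapses to its mean. Unless $x(t)$ is a fixed point, the number of distinct positions then decreases. This number never increases, because coincident points remain coincident. Hence,

$$
T\le|\mathcal T|+N-1 .
\tag{17}
$$

### A.3 The bound $O(\Lambda^2N^2)$

Fix $o\in H$ and apply (10) with $\pi=\delta_o$ at every iteration. The left-hand sides telescope, and $0\le\int\psi(p-o)\,d\mu_{x(t)}(p)\le2\Lambda N^2$. By (7), we obtain $\sum_tZ_t\le8\cdot352\,\Lambda^2N^2$. It follows from (5) that

$$
\sum_{t\ge0}F_t\le2817\,\Lambda^2N^2 .
\tag{18}
$$

Each unfinished component contains a fork. By (8), $|\mathcal T|\le2\sum_tF_t$. With (17), this proves the second bound in (12).

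### A.4 The interaction bound and the bound $O(\Lambda^{1/2}N^3)$

For a finitely supported measure $\mu$, set

$$
\Psi(\mu)=\iint\psi(p-q)\,d\mu(p)\,d\mu(q).
$$

Since $\psi$ is even,

$$
\Psi(\mu_y)-\Psi(\mu_x)=\int\big(\psi*(\mu_x+\mu_y)\big)\,d(\mu_y-\mu_x).
$$

Applying (10) with $\pi=(\mu_x+\mu_y)/(S(x)+S(y))$ yields

$$
\Psi(\mu_y)-\Psi(\mu_x)\le350\,\Lambda\big(S(x)+S(y)\big)\Delta-\frac{\mu_x(\mathcal A)}{512}.
\tag{19}
$$

We have $S\le N^2$ and $0\le\Psi(\mu_{x(t)})\le2\Lambda N^4$. Summing (19) and using (7) gives

$$
\sum_{t\ge0}\mu_{x(t)}(\mathcal A_t)\le512\cdot702\,\Lambda N^4 .
\tag{20}
$$

For adjacent pairs, $1=K(x_{ij})+\|x_{ij}\|^2$. By Lemma 3,

$$
V\le\mu_x(\mathcal A)+E\le\mu_x(\mathcal A)+40F .
$$

Since $\Lambda\le N$, (18) and (20) imply (11). Finally, the Cauchy–Schwarz inequality, Lemma 2 and (7) give

$$
|\mathcal T|^2\le\Big(\sum_{t\in\mathcal T}V_t\Big)\Big(\sum_{t\in\mathcal T}\frac1{V_t}\Big)
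=O(\Lambda N^4)\cdot64N^2 .
$$

With (17), this proves the first bound in (12). ∎

## Appendix B. Instrumental lemmas

The first lemma compares the edge lengths with the variances of the neighborhoods. Its constant does not depend on the dimension.

**Lemma 3.** *For every configuration, $E\le40F$.*

**Proof.** Set

$$
G_i=\{j:a_{ij}=1,\ \|x_j-y_i\|\le1/2\}.
$$

Any two elements of $G_i$ are adjacent, and $n_i-|G_i|\le4F_i$. Let $G_i'=G_i$ if $|G_i|\ge n_i/2$, and let $G_i'=\emptyset$ otherwise. In both cases, $n_i-|G_i'|\le8F_i$. Moreover,

$$
j\in G_i'\ \Longrightarrow\ n_i\le2|G_i|\le2n_j .
\tag{21}
$$

Now set $D_j=\{i\in G_j':j\in G_i'\}$. Counting the ordered adjacent pairs that fail one of the two conditions gives $\sum_j(n_j-|D_j|)\le16F$. Let $D_j'=D_j$ if $|D_j|\ge n_j/2$, and let $D_j'=\emptyset$ otherwise. Then

$$
\sum_j\big(n_j-|D_j'|\big)\le32F .
\tag{22}
$$

Define $W_{jl}=\sum_ia_{ij}a_{il}/n_i$. Suppose that $l\in D_j'$. Every $i\in D_j$ is adjacent to $j$, and also to $l$ because $i,l\in G_j$. By (21), $W_{jl}\ge|D_j|/(2n_j)\ge1/4$.

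Since $y_i$ is the mean of the neighbors of $i$,

$$
\sum_{j,l}W_{jl}\|x_{jl}\|^2=\sum_i\frac1{n_i}\sum_{j,l}a_{ij}a_{il}\|x_{jl}\|^2=2F .
$$

The pairs with $l\in D_j'$ thus contribute at most $8F$ to $E$. Each other adjacent pair contributes at most one, and (22) concludes the proof. ∎

For a finitely supported positive measure $\mu$ of mass $s>0$, set $\Gamma(\mu)=\Psi(\mu)/s$. Set also $\Gamma(0)=0$. The next lemma is the usual decomposition of an energy dispersion (Rizzo and Székely, 2010), written for our function $\psi$.

**Lemma 4.** *We have $\Gamma(\mu_1+\mu_2)\ge\Gamma(\mu_1)+\Gamma(\mu_2)$.*

**Proof.** We may assume that the masses $s_1,s_2$ are positive. With $\nu=\mu_1/s_1-\mu_2/s_2$, expansion gives

$$
\Gamma(\mu_1+\mu_2)-\Gamma(\mu_1)-\Gamma(\mu_2)=-\frac{s_1s_2}{s_1+s_2}\,\Psi(\nu).
$$

The signed measure $\nu$ has mass zero. The quadratic term of $\psi$ therefore contributes $-\|\int p\,d\nu(p)\|^2/\Lambda\le0$ to $\Psi(\nu)$. The other term of $\psi$ is a positive multiple of

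$$
\int_0^\infty\big(1-e^{-\lambda}e^{-\lambda\|p\|^2}\big)\lambda^{-3/2}\,d\lambda .
$$

Its contribution is also non-positive, because Gaussian kernels are positive definite. ∎

## Appendix C. Proof of Proposition 2

We keep the reduction of Appendix A.2. For $B\subset\llbracket1,N\rrbracket$, let $\mu_x^B$ be the cost measure of the configuration $(x_i)_{i\in B}$, and let $S_B(x)\le|B|^2$ be its mass. Define

$$
\mathcal G(x)=\sum_{B\text{ component of }x}\Gamma(\mu_x^B)\in[0,2\Lambda N^2].
$$

We bound the variation of $\mathcal G$ during one iteration in two steps.

**Step 1: moving the points.** Let $B$ be a component of $x$, and set $\Delta_B=S_B(y)-S_B(x)$. During this iteration, $B$ evolves as an isolated configuration. Hence $\Delta_B\ge0$, and (19) applies to $B$. Moreover, $\sum_B\Delta_B\le\Delta$.

Let $\chi_B$ equal one if $B$ is unfinished and zero otherwise. Since $S_B(y)\ge S_B(x)\ge1$,

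$$
\begin{aligned}
\Gamma(\mu_y^B)-\Gamma(\mu_x^B)
&\le\frac{\Psi(\mu_y^B)-\Psi(\mu_x^B)}{S_B(y)}\\
&\le700\Lambda\Delta_B-\frac{\chi_B}{512}\,\frac{S_B(x)}{S_B(y)}
\le701\Lambda\Delta_B-\frac{\chi_B}{512}.
\end{aligned}
\tag{23}
$$

The last inequality uses $S_B(x)/S_B(y)\ge1-\Delta_B$.

**Step 2: updating the components.** Let $B'$ range over the components of $y$. Since $K(y_{ij})$ vanishes between different components, $\mu_y^B=\sum_{B'}\mu_y^{B\cap B'}$. By Lemma 4,

$$
\sum_{B,B'}\Gamma\big(\mu_y^{B\cap B'}\big)\le\sum_B\Gamma(\mu_y^B).
\tag{24}
$$

Fix $B'$, and let $B_1,B_2,\dots$ be its non-empty intersections with the components of $x$. Set

$$
s_k=S_{B_k}(y),\qquad s=S_{B'}(y),\qquad J_{B'}=\sum_{k\ne l}|B_k||B_l|.
$$

We have $\mu_y^{B'}=\sum_k\mu_y^{B_k}+\nu$, where $\nu$ is a positive measure of mass at most $J_{B'}$. In addition, $s_ks_l/s\le\sqrt{s_ks_l}\le|B_k||B_l|$. Expanding $\Psi$, and using $s\ge s_k$ and $\psi\le2\Lambda$ on $H-H$, we obtain

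$$
\Gamma\big(\mu_y^{B'}\big)
\le\sum_k\Gamma\big(\mu_y^{B_k}\big)+2\Lambda\Big(\sum_{k\ne l}\frac{s_ks_l}s+2J_{B'}\Big)
\le\sum_k\Gamma\big(\mu_y^{B_k}\big)+6\Lambda J_{B'} .
\tag{25}
$$

The sum of $J_{B'}$ over all components and all iterations is $J$. Combining (23), (24) and (25), and summing over time, gives

$$
|\mathcal T|/512\le2\Lambda N^2+701\Lambda N^2+6\Lambda J .
$$

The result follows from (17). ∎

## Appendix D. Proof of Theorem 2

Let $m=\lfloor N/3\rfloor$ be sufficiently large and set $L=\lfloor m/100\rfloor$. Choose orthonormal vectors $e_0,\dots,e_{2L+1}$. We call the coordinate of a point along $e_0$ its *height*, and its projection orthogonal to $e_0$ its *transverse part*.

We first define a trajectory by averaging along prescribed graphs. We then check that these are the true neighborhood graphs.

### D.1 The prescribed trajectory

The configuration is symmetric under a change of sign of the height, so we describe its upper half. This half contains:

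- a *core*, initially made of $m$ points at $(\frac12+\frac{0.8}m)e_0$;
- one *satellite*, initially at $\frac12e_0$;
- *reserve points* $p_1,\dots,p_{2L}$, whose positions and absorption times $t_1<\dots<t_{2L}$ are defined below.

In the prescribed graph, the core points are adjacent to each other and to the satellite. The satellite is also adjacent to its mirror image. The point $p_k$ is isolated before time $t_k$. At time $t_k$, its neighbors are itself and all the core points. From time $t_k+1$ on, it is counted as a core point. The size $c$ of the core therefore stays in $[m,1.02m]$.

We maintain the following property, which holds initially.

**(P)** The core heights lie in $[\frac12+\frac{0.6}m,\frac12+\frac{0.9}m]$, the satellite height lies in $[\frac12-\frac{0.5}m,\frac12]$, and the union of the core and the satellite has diameter at most $4/m$.

Suppose that (P) holds, and let $\bar X$ be the mean of the core. Averaging gives the following positions at the next time, with errors $O(m^{-2})$ in norm.

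- The satellite moves to $\bar X-e_0/c$.
- If no reserve point is absorbed, the core points move to $\bar X$.
- Suppose that the absorbed point equals a core position plus a unit vector $\omega$. Then this point and the core points move to $\bar X+\omega/c$.

Thus (P) persists as long as the core heights remain in the required interval.

The trajectory consists of $L$ cycles. Each starts with the core concentrated at a single point, whose height lies in $[\frac12+\frac{0.75}m,\frac12+\frac{0.85}m]$. Cycle $k$ has three stages.

**Drift.** No reserve point is absorbed, and the core remains concentrated. At each iteration, its height decreases by $1/(c+1)$ times the height difference between the core and the satellite. By (P), this decrease lies between $0.5/m^2$ and $1.4/m^2$. Let $t$ be the first time in the cycle at which the core height is at most $\frac12+\frac{0.7}m$. Let $X$ be the position of the core at that time. This stage lasts at least $m/28$ iterations.

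**First absorption.** Set

$$
t_{2k-1}=t,\qquad p_{2k-1}=X+e_{2k-1}.
$$

Let $c$ be the core size and $\sigma$ the satellite position at time $t$. At time $t+1$, the former core and the absorbed point are respectively at

$$
X'=\frac{cX+p_{2k-1}+\sigma}{c+2},\qquad X''=\frac{cX+p_{2k-1}}{c+1}.
\tag{26}
$$

**Second absorption.** Set

$$
t_{2k}=t+1,\qquad p_{2k}=X'+\omega,\qquad \omega=0.1\,e_0+0.1\,e_{2k-1}+\sqrt{0.98}\,e_{2k}.
$$

At time $t+2$, all the core points have the same neighbors. They therefore coincide at time $t+3$, when the next cycle starts.

At times $t$ and $t+1$, the core heights equal $\frac12+\frac{0.7}m+O(m^{-2})$. At times $t+2$ and $t+3$, they equal $\frac12+\frac{0.7}m+\frac{0.1}c+O(m^{-2})$. Hence (P) holds throughout, and the starting condition of the next cycle is satisfied.

### D.2 Verification of the graphs

We begin with two observations, which follow by induction on time.

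First, all transverse coordinates are non-negative, and $p_k$ lies in the span of $e_0,\dots,e_k$. The core and the satellite have zero $e_k$-coordinate up to and including time $t_k$. From time $t_k+1$ on, every core point has a positive $e_k$-coordinate.

Second, the transverse parts of the core and satellite positions have norm at most $2L/m\le0.02$. Indeed, their maximum norm does not increase in an iteration without absorption. It increases by at most $1/m$ in an absorption.

**Cores and satellites.** By (P), all their prescribed edges have length at most one. Reserve points have height at least $\frac12+\frac{0.6}m$. Hence any two points in opposite halves, other than the two satellites, have heights differing by more than one. It remains to examine the reserve points within the upper half.

**Two reserve points.** Let $k<l$. The $e_k$-coordinate of $p_k$ is at least $0.98$, while that of $p_l$ is at most $0.12$. Their $e_l$-coordinates differ by at least $0.98$. Thus $\|p_k-p_l\|>1$.

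**The point $p_{2k-1}$.** Use the notation of cycle $k$. For any core or satellite position $Y$ at a time at most $t$,

$$
\|p_{2k-1}-Y\|^2=1+\|X-Y\|^2 .
$$

We must show that $Y=X$ only for the core at time $t$. Satellite positions have smaller height than $X$. Earlier core positions in the same cycle have greater height. If $k\ge2$, so do the core positions at time $t_{2k-2}+1$. All core positions up to time $t_{2k-2}$ have zero $e_{2k-2}$-coordinate, whereas that of $X$ is positive.

**The point $p_{2k}$.** Let $Y$ be a core or satellite position at a time at most $t$, or the satellite position at time $t+1$. Its coordinates along $e_{2k-1}$ and $e_{2k}$ vanish. By (26) and (P),

$$
\langle X'-Y,\omega\rangle\ge0.1\Big(\frac1{c+2}-\frac{0.3}m\Big)>0 .
$$

Since $\|\omega\|=1$, this implies $\|p_{2k}-Y\|>1$.

At time $t+1$, the core occupies $X'$ and $X''$, and $\|p_{2k}-X'\|=1$. By (26), $X''-X'=(X''-\sigma)/(c+2)$. Since $X''$ is higher than $\sigma$,

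$$
\langle X''-X',\omega\rangle\ge\frac{0.1}{(c+1)(c+2)},\qquad\|X''-X'\|^2=O(m^{-4}).
$$

Thus $\|p_{2k}-X''\|<1$ for large $m$. The prescribed graphs are therefore the true neighborhood graphs during all $L$ cycles.

### D.3 Size, diameter and duration

The construction uses $2(m+1)+4L\le N$ points. Place the remaining points at $e_{2L+1}$. They form a separate component during all the cycles, because every other point has non-zero height and zero $e_{2L+1}$-coordinate.

All heights have absolute value at most $0.61$. All transverse parts have norm at most $1.02$ and non-negative coordinates. The squared diameter is thus at most

$$
1.22^2+2\cdot1.02^2<4 .
$$

The cycles last at least $Lm/28=\Omega(N^2)$ iterations. During each of these iterations, the two cores belong to the same unfinished component, so that $V_t\ge2m^2$. By Lemma 2, the configuration is not a fixed point. Both lower bounds follow. ∎
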